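# Computable Limits of Optimal Conditional Probabilities in Markov Decision Processes and Probabilistic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the conditional probability operator of the monadic logic of Lanotte and Beauquier. Take a finite Markov decision process and two properties of a step $t$ expressed in weak monadic logic. We prove that the optimal probability of the first property given the second converges on every residue class of $t$ modulo a computable period. The modulus of convergence is computable, and it is decidable whether a limit is 0 or 1. No irreducibility is assumed, and the probability of the condition may tend to zero.

As a consequence, model checking is decidable outside a computable set of thresholds of arbitrarily small length, provided each quantitative operator is an inequality with at most one free variable, which is first order. With two free variables this is impossible, already for a fair coin. The positive results extend to Probabilistic Timed Automata with clock predicates that refer to a single step. The proofs rest on an asymptotic theorem for value iteration from vectors of mixed sign.

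## 1 Introduction

The logic of probability of Beauquier, Rabinovich and Slissenko [2] can quantify over time outside a probabilistic operator. Lanotte and Beauquier [1] adapted it to Markov decision processes (MDPs, called Semi Markov Processes in [1]) and to Probabilistic Timed Automata. Their operator $\exists P_{\sim p}(\phi_1|\phi_2)$ asks for an adversary under which a conditional probability meets a threshold. For instance,

$$\forall t.\,\neg\exists P_{<p}(correct(t)\mid up(t))$$

says that at every step, under every adversary, a system that is still running is correct with probability at least $p$.

For nondeterministic systems, [1] decides the qualitative case $p\in\{0,1\}$. Its quantitative results rely on [2] and hold for almost all thresholds, but they need a Markov chain and an unconditional operator. Some restriction on thresholds is to be expected, since the exact problem is Positivity-hard for Markov chains [4]. Free set variables under a quantitative operator, or polynomials in probabilities, lead to undecidability [3].

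Here we treat nondeterminism, conditioning and quantitative thresholds together. For a finite MDP and weak monadic formulae $\phi_1(t),\phi_2(t)$, put

$$\mathrm{val}(t)=\sup_A\ \mu^A(\phi_1(t)\mid\phi_2(t)).$$

The condition may be exponentially unlikely, at a rate that the adversary controls. Absolute approximations of the two probabilities then say nothing about their quotient. We prove the following.

- The sequence $\mathrm{val}(t)$ converges on each residue class modulo a computable $d$, with a computable modulus. One can decide whether a limit is 0 or 1 (Theorem 15).
- Model checking is decidable for almost all thresholds when quantitative operators are inequalities with at most one free variable, which is first order. If these operators are not nested, only finitely many thresholds are excluded (Theorem 18).
- With two free first order variables, excluding thresholds does not help (Theorem 19).
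- The positive results hold for Probabilistic Timed Automata with the single-step clock predicates of [1], under both semantics considered there (Theorem 20).

For Markov chains conditioned on survival, the limits of Theorem 15 are the classical Yaglom limits [5, 6]. Control of conditioned processes was studied for diffusions by Achdou, Laurière and Lions [7], who leave the long-horizon behaviour open. Theorem 15 settles the convergence of the value in the finite-state, terminal-cost analogue of their problem. In verification, optimal conditional probabilities are known to be computable for a *fixed* pair of events [8, 9]. Without conditioning, asymptotic periodicity in $t$ is classical [10], and the value 1 problem for being in a target set at some step is decided in [11].

The inequality $\mathrm{val}(t)>p$ is a question on the sign of value iteration started from a vector of mixed sign. The theory of dynamic programming with nonnegative matrices [12, 13, 14] gives the growth from positive vectors, where the matrices determine the rates. With mixed signs the rates depend on the initial vector, and the signs need not be ultimately periodic. We show that, as $p$ varies, irregular behaviour occurs for finitely many $p$ only. The idea that monotonicity makes generic orbits regular goes back to Hirsch [15], and Akian, Gaubert and Lemmens [16] analyse the stable periodic orbits of convex monotone maps. Our maps need not be strongly monotone, and each coordinate has to be followed on its own scale.

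Section 2 fixes the model and the logic. Section 3 proves the asymptotic theorem. Sections 4 and 5 apply it to MDPs and to Probabilistic Timed Automata. Section 6 gives an example, and Section 7 discusses what remains.

## 2 Basic notions

An *MDP* $M$ has a finite set of states, an initial state, and a labelling of states by sets of atomic propositions. Each state has a finite nonempty set of actions, and each action is a rational probability distribution on states. An *adversary* $A$ chooses an action after each finite run. It induces a measure $\mu^A$ on infinite runs.

**Definition 1 ([1])** *The formulae of PMLO are given by*

$$\phi::=B(t)\mid t<t'\mid t\in X\mid\exists t.\phi\mid\exists X.\phi\mid\neg\phi\mid\phi\vee\phi\mid\exists P_{\sim p}(\phi_1|\phi_2),$$

*where $\sim\,\in\{<,\le,=,\ne,\ge,>\}$ and $p\in[0,1]$ is rational. Variables $t$ range over $\mathbb N$ and variables $X$ over finite subsets of $\mathbb N$. The formula $B(t)$ says that $B$ labels the state of the run at step $t$. Under a given valuation, $\exists P_{\sim p}(\phi_1|\phi_2)$ holds if $\mu^A(\phi_1\wedge\phi_2)\sim p\,\mu^A(\phi_2)$ for some $A$. WMLO is the fragment without probabilistic operators.*

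The truth of a probabilistic operator does not depend on the current run. For closed $\phi$, we write $M\models\phi$ if all runs satisfy $\phi$. We use the standard translations between WMLO and automata [17].

Inequalities and absolute values of vectors are taken coordinatewise, and $v>0$ means that all coordinates are positive. For $v>0$ let $\|x\|_v=\max_i|x_i|/v_i$. Put $D_n=(3^n)!$.

**Theorem 2** *Let $F:\mathbb R^m\to\mathbb R^m$, with $m\le n$, be nonexpansive for a norm $\|\cdot\|_v$.*

*(a) ([18]) If $F$ has a bounded orbit, then $F^{D_nt}(x)$ converges for every $x$.*

*(b) ([19]) If $F$ is piecewise affine, there are $h,\chi$ with $F(h+t\chi)=h+(t+1)\chi$ for all $t\ge0$.*

**Lemma 3** *Let $F$ be as in Theorem 2. Every bounded orbit $(y^l)_{l\in\mathbb Z}$ is $D_n$-periodic. If $F(0)=0$ and $\sum_t\|u^{t+1}-F(u^t)\|_v<\infty$, then $u^t$ converges on each residue class modulo $D_n$.*

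**PROOF.** Let $y^{l_j}\to u$ with $l_j\to-\infty$. Then

$$\|y^{l+D_n}-y^l\|_v\le2\|y^{l_j}-u\|_v+\|F^{l-l_j+D_n}(u)-F^{l-l_j}(u)\|_v\to0.$$

For the second claim, the distance from $u^{T+l}$ to $F^l(u^T)$ is at most the tail of the series from $T$. □

## 3 Value iteration with mixed signs

In this section we show that an exponential polynomial fits between any two value iterations that are a relative distance apart. Asymptotics and effective bounds follow.

### 3.1 Systems

A *scale* is a function $t^k\rho^t$, where $k\in\mathbb N$ and the *base* $\rho$ is a positive algebraic number. An *exponential polynomial* is a real linear combination of scales. Its sign is eventually constant. We write $O(\eta^t)$ for a term bounded by $C\eta^t$ for some $C$ and some $\eta<1$.

**Definition 4** *A* system *has a set $S$ of $n$ states and disjoint finite nonempty sets of actions $\Delta_i$, $i\in S$. An action $a$ has a row $P_a$ of nonnegative algebraic numbers indexed by $S$, and an* input *$f_a$, which is an exponential polynomial. Put*

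$$\Phi_t(x)_i=\max_{a\in\Delta_i}\,(P_ax+f_a(t)).$$

*A sequence $(x^t)$ is a* solution *if $x^{t+1}=\Phi_t(x^t)$ for all large $t$.* Subsolutions *and* supersolutions *are defined with $\le$ and $\ge$.*

An action attaining the maximum is *optimal*. A *policy* $\pi$ selects one action at each state, giving a matrix $P_\pi$ with spectral radius $\mathrm{sp}(P_\pi)$. State $j$ is a *successor* of $a$ if $P_a(j)>0$. The *graph* of the system joins $i$ to the successors of its actions. Put $\lambda_-=\min_\pi\mathrm{sp}(P_\pi)$ and $D=D_n^{\,n}$. The next lemma is standard.

**Lemma 5** *(a) If the graph is strongly connected, there are $v>0$, a policy $\pi$ and a nonzero row $\nu\ge0$ such that, for $\lambda=\mathrm{sp}(P_\pi)$, we have $\max_{a\in\Delta_i}P_av=\lambda v_i$ for all $i$ and $\nu P_\pi=\lambda\nu$.*

*(b) There is a nonzero $\omega\ge0$ with $P_a\omega\ge\lambda_-\omega_i$ for all $i$ and $a\in\Delta_i$.*

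**PROOF.** Add $\varepsilon$ to all entries of all rows. By Brouwer's theorem, the maps $x\mapsto(\max_aP_ax)_i$ and $x\mapsto(\min_aP_ax)_i$ have positive eigenvectors in the unit simplex. The eigenvalues are spectral radii of perturbed policy matrices, hence at least $\lambda_-$. Let $\varepsilon\to0$ to get $v$ and $\omega$. If $v_i=0$, then $v$ vanishes on all successors of $i$, so $v>0$ in (a). Let $\pi$ attain the maxima at $v$, and take a left Perron vector. □

We also use the following fact, obtained by iterating its hypothesis. For $\lambda>1$,

$$s_t=o(\lambda^t)\ \text{ and }\ s_{t+1}\ge\lambda s_t-O(t^k)\quad\text{imply}\quad s_t\le O(t^k).\tag{1}$$

### 3.2 Recursions with polynomial costs

**Lemma 6** *Let $G(y)_i=\max_{a\in\Delta_i}(P_ay-\gamma_a)$, where $\gamma_a\ge0$. Suppose each state has a* free *action, that is, one with $\gamma_a=0$. Let $y,\tilde y$ be bounded nonnegative orbits of $G$ indexed by $\mathbb Z$, with $\tilde y\ge\alpha y$ for some $\alpha>1$. Then $y$ is $D$-periodic.*

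**PROOF.** Let $\pi_m$ be optimal at $y^m$, and put $\Pi_{m,j}=P_{\pi_{m-1}}\cdots P_{\pi_j}$. The sequence $b=\tilde y-\alpha y\ge0$ satisfies $b^{m+1}\ge P_{\pi_m}b^m+(\alpha-1)\gamma_{\pi_m}$. Hence

$$\sum_{j<m}\Pi_{m,j+1}\gamma_{\pi_j}\le b^m/(\alpha-1).\tag{2}$$

Let $H\le G$ be the map defined by the free actions alone. The vectors $H^l(y^{m-l})$ decrease with $l$. Their limits $h^m$ form an orbit of $H$ with $0\le h\le y$.

Choose $C$ such that $C\gamma_a$ bounds all entries of $y$ for each nonfree $a$. Considering free and nonfree actions separately, we get, for $0\le u\le y^m$,

$$y^{m+1}-H(u)\le P_{\pi_m}(y^m-u)+C\gamma_{\pi_m}.$$

Iterate from $u=y^{m-l}$ and let $l\to\infty$. This gives $y^m-h^m\le C\sum_{j<m}\Pi_{m,j+1}\gamma_{\pi_j}$. So for $m<m'$,

$$0\le y^{m'}-G^{m'-m}(h^m)\le\Pi_{m',m}(y^m-h^m)\le C\sum_{j<m}\Pi_{m',j+1}\gamma_{\pi_j}.$$

By (2) the right side tends to 0 as $m\to-\infty$. Thus $y^m=\lim_lG^l(h^{m-l})$, and it suffices to prove that $h$ is $D$-periodic.

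Treat the strongly connected components $E$ of the graph of free actions from the bottom up. Suppose $h$ is $D'$-periodic on those already treated. Apply Lemma 5(a) to the free rows restricted to $E$.

If $\lambda>1$, then $\nu h_E^{m+1}\ge\lambda\nu h_E^m$, and boundedness forces $\nu h_E=0$. A coordinate of $h$ that vanishes identically has successors that vanish identically, so $h_E=0$. If $\lambda\le1$, successive blocks of $D'$ steps act on $h_E$ as one and the same nonexpansive map. By Lemma 3, $h_E$ is $D'D_n$-periodic. □

The *order* of a polynomially bounded sequence is the first class containing it in the list $o(1),O(1),o(t),O(t),o(t^2),\dots$

**Lemma 7** *Let the graph be strongly connected. Let the $q_a$ be eventually nonnegative polynomials, with $q_a=0$ for some action at each state. Let $e$ and $\tilde e$ be nonnegative, polynomially bounded sequences, both satisfying*

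$$e_i^{t+1}=\max_{a\in\Delta_i}(P_ae^t-q_a(t))+O(\eta^t).$$

*Assume that:*

- *$\tilde e\ge\alpha e$ for some $\alpha>1$;*
- *$e_i$ and $\tilde e_i$ have the same order, for each $i$;*
- *if $q_a\ne0$, then $P_ae^t\ge q_a(t)-o(1)$ along an infinite set of times.*

*Then $e^t$ converges on each residue class modulo $D$.*

**PROOF.** Let $a\in\Delta_i$. If $q_a\neq0$, then $\tilde e_i^{t+1}\ge(\alpha-1)q_a(t)-o(1)$ along an infinite set of times. So the order of the polynomial $q_a$ is at most that of $e_i$. Since $P_ae^t\le e_i^{t+1}+q_a(t)+o(1)$, the same holds for $e_j$, for each successor $j$ of $a$. By strong connectivity all coordinates have the same order. If it is $o(1)$, we are done.

Suppose it is $o(t^k)$ with $k\ge1$. Then every $q_a$ is $O(t^{k-1})$. Take $\lambda,v,\nu$ from Lemma 5(a). If $\lambda\le1$, then $\|e^t\|_v$ is bounded. If $\lambda>1$, then (1) gives $\nu e^t=O(t^{k-1})$. Both contradict the order.

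So the order is $O(t^k)$. Put $\gamma_a=\lim q_a(t)/t^k$. Every sequence $t_j\to\infty$ has a subsequence along which

$$y^m=\lim_je^{t_j+m}/t_j^k,\qquad\tilde y^m=\lim_j\tilde e^{t_j+m}/t_j^k$$

exist for all $m\in\mathbb Z$. By Lemma 6, each such $y$ is $D$-periodic. For each state $i$ we can choose one with $y_i^0>0$, since $e_i$ is not $o(t^k)$. Sum these orbits over a period and over $i$. The result is a vector $v>0$ with $P_av\le v_i$ for all $i$ and all free $a\in\Delta_i$.

Now fix any such $(t_j),y,\tilde y$, and let $0<\theta<1$. Put $u=(1-\theta)y+\theta\tilde y/\alpha\ge y$ and $\zeta=\theta(1-1/\alpha)/2$. Then

$$P_au^m\le u_i^{m+1}+(1-2\zeta)\gamma_a\qquad(a\in\Delta_i).$$

Choose $0<\varepsilon<\theta$ with $2\varepsilon P_av\le\zeta\gamma_a$ for all nonfree $a$. Choose $T=t_j$ so large that:

- $e^T\le T^k(u^0+\varepsilon v)$;
- $q_a(t)\ge(1-\zeta)\gamma_aT^k$ for all $a$ and all $t\ge T$;
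- the error term at each time $t\ge T$ is at most $\eta_tv$, where $\eta_t\ge0$ and $\sum_{t\ge T}\eta_t\le\varepsilon$.

Induction on $m$ gives

$$e^{T+m}\le T^k\Big(u^m+\big(\varepsilon+\textstyle\sum_{T\le t<T+m}\eta_t\big)v\Big)\le T^k(y^m+\theta\tilde y^m+2\theta v).$$

Hence $e$ is bounded, so $k=0$. Take the $t_j$ in one residue class modulo $D$ and let $\theta\to0$. We get $\limsup e^t\le y^0$ on that class. Since $y^0$ can be any limit point of $e$ on the class, $e$ converges there. □

The next lemma brings a solution into the form of Lemma 7. Its proof adapts Blackwell's vanishing discount argument [20] to a setting where some policies may be expanding. For a linear recurrence sequence $f$, let $[f]$ be its polynomial part, that is, its component for the characteristic root 1.

**Lemma 8** *Suppose $\lambda_-\le1$, all bases of inputs are at most 1, and $x$ is a polynomially bounded solution. Then there is a vector $w$ of polynomials such that $x^t\ge w(t)-O(\eta^t)$ and the polynomials*

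$$q_a(t)=w_i(t+1)-P_aw(t)-[f_a](t)\qquad(a\in\Delta_i)$$

*are eventually nonnegative. At each state one of them is zero.*

**PROOF.** Shift time so that the recursion holds from 0, and let $x^0\ge-K_0\mathbf1$. Fix $K\ge K_0$ and $0<s<1$, and put $b_a=-K+\sum_ts^{t+1}f_a(t)$. The vector $\hat x=\sum_ts^tx^t$ satisfies the inequalities

$$V_i\ge b_a+sP_aV\qquad(i\in S,\ a\in\Delta_i).\tag{3}$$

Call $\pi$ *good* if $\mathrm{sp}(sP_\pi)<1$. A good policy exists, and its value $V_\pi=(I-sP_\pi)^{-1}b_\pi$ is at most $\hat x$.

Suppose $V_\pi$ violates (3) at $a\in\Delta_i$. Obtain $\pi'$ by switching to $a$ at $i$. The vector $Z=\hat x-V_\pi\ge0$ satisfies $Z\ge sP_{\pi'}Z$, strictly at $i$. A nonnegative left eigenvector of $sP_{\pi'}$ with eigenvalue at least 1 must therefore vanish at $i$. It would then be an eigenvector of $sP_\pi$ with the same eigenvalue, which is impossible. So $\pi'$ is good, $V_{\pi'}\ge V_\pi$ and $V_{\pi'}\ne V_\pi$. After finitely many switches we have a good policy whose value satisfies (3).

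There are finitely many policies. Hence one policy $\pi$ has this property for arbitrarily large $K$, in each case along a sequence $s\to1$. In particular $\mathrm{sp}(P_\pi)\le1$.

Define $\xi_K^0=-K\mathbf1$ and $\xi_K^{t+1}=P_\pi\xi_K^t+f_\pi(t)$. This sequence has generating function $V_\pi$. By Perron–Frobenius theory, its characteristic roots are roots of unity or have modulus less than 1. Put $w=[\xi_K]$. Then $q_a=0$ for the actions of $\pi$.

For any $a\in\Delta_i$, the polynomial $q_a$ is the polynomial part of $\xi_{K,i}^{t+1}-P_a\xi_K^t-f_a(t)$. By (3), the generating function of this sequence is nonnegative along $s\to1$. Roots other than 1 contribute a bounded amount to it. So $q_a$ cannot have a negative leading coefficient.

It remains to choose $K$. We have $x^t\ge\xi_{K_0}^t=[\xi_{K_0}](t)+\psi^t+O(\eta^t)$, where $\psi$ collects the roots of unity other than 1. The inputs have no such roots, so $\psi^{t+1}=P_\pi\psi^t$ and $|\psi^t|\le CP_\pi^t\mathbf1$.

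Up to $O(\eta^t)$, the sequence $P_\pi^t\mathbf1$ is given on finitely many residue classes by eventually nonnegative polynomials. Their average is $[P_\pi^t\mathbf1]$. Hence $|\psi^t|\le C'[P_\pi^t\mathbf1]+O(\eta^t)$. Since $w=[\xi_{K_0}]-(K-K_0)[P_\pi^t\mathbf1]$, it suffices to take $K\ge K_0+C'$. □

### 3.3 Separation

**Definition 9** *A* gap *is a pair $(x,y)$ such that $x$ is a subsolution and, for some $0<\delta\le1$ and all large $t$,*

$$y^t-x^t\ge\delta|x^t|,\qquad y_i^{t+1}\ge P_ay^t+f_a(t)+\delta|f_a(t)|\quad(i\in S,\ a\in\Delta_i).$$

*An exponential polynomial $g$* separates *the gap at $i$ along $dt+r$ if, for some $\delta'>0$ and all large $t$,*

$$x_i^{dt+r}\le g(t),\qquad g(t)+\delta'|g(t)|\le y_i^{dt+r}.$$

*The* shape *of a system consists of its rows and a finite set of scales spanning its inputs.*

If $x$ is a solution, $z=y-x$, and $a\in\Delta_i$ is optimal at $x^t$, then

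$$z_i^{t+1}\ge P_az^t+\delta|f_a(t)|.\tag{4}$$

So the inequality $z^t\ge\delta|x^t|$ passes from one time to all later times. We use two operations on gaps.

*Raising.* Suppose the gap inequalities hold from time $T$. Take inputs $f'_a$, in the span of the same scales, with $f_a\le f'_a\le f_a+\frac\delta2|f_a|$ from $T$ on. Let $x'$ solve the new system from a point with $x^T\le x'^T\le(x^T+y^T)/2$. Then $x\le x'$, and by (4), $(x',y)$ is a gap with constant $\delta/3$. Whatever separates $(x',y)$ separates $(x,y)$.

*Sampling.* Composing $d$ steps gives a system for the times $dt+r$. Its actions come from sequences of $d$ policies. By the triangle inequality, a gap restricts to a gap of this system.

**Proposition 10** *Every gap is separated at some state along some progression $dt+r$, with $0\le r<d$. The number $d$ and the scales of the separating function lie in finite sets computable from the shape.*

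**PROOF.** We allow some states to be *marked*. A marked state has a designated *stop* action, with zero row and zero input. Initially no state is marked, and sampling preserves marks.

We use lexicographic induction on the pair consisting of $n$ plus the number of unmarked states, and the number of actions. At each step below, the new shape, or the resulting period and scales, will range over a finite set computable from the current shape. This gives the second assertion.

After raising, $x$ is a solution. Suppose that, on a residue class modulo $D$, a coordinate of $x$ or of a raised solution is eventually zero, or is asymptotic to a nonzero multiple $g_0$ of a scale. Then $0$, or $g_0+\varepsilon|g_0|$ with small $\varepsilon$, separates the gap, and we are done.

*Step 1: connectivity.* If the graph is not strongly connected, restrict the gap to a bottom component and use induction. Otherwise take $\lambda,v,\nu$ from Lemma 5(a).

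*Step 2: zeros.* Let $T$ be so large that the gap inequalities hold and each input is identically zero or nowhere zero from $T$ on. Define

$$\underline z^T=z^T,\qquad\underline z_i^{t+1}=\min_{a\in\Delta_i}(P_a\underline z^t+\delta|f_a(t)|).$$

By induction, $z\ge\underline z$ and $x\ge-\underline z/\delta$. The zero set of $\underline z^t$ determines that of $\underline z^{t+1}$, so these sets are ultimately periodic, with period at most $2^n$.

Suppose an unmarked state $i$ lies in infinitely many of them. Then $0\le x_i\le y_i$ along a progression. Sample along it, add a stop action at $i$, and mark $i$. We still have a gap, and induction applies. So we may assume that $z_i^t>0$ for all unmarked $i$ and all large $t$.

*Step 3: normalisation.* Let $\rho$ be the maximum of $\lambda_-$ and the bases that occur in the inputs.

If $\rho=0$, there are no inputs and some policy is nilpotent, so eventually $x\ge0$. If also $\lambda=0$, then eventually $x=0$. Otherwise $x^t/\lambda^t$ converges on residue classes by Lemma 3, and we are done unless all limits vanish. In that case $\nu x^t/\lambda^t$ is nonnegative, nondecreasing and tends to 0. So a coordinate is eventually zero.

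If $\rho>0$, divide $x^t$ and $y^t$ by $\rho^t$, the rows by $\rho$ and the inputs by $\rho^{t+1}$. We may thus assume $\rho=1$.

*Step 4: polynomial growth.* Let $N$ be $n$ plus the largest degree of a scale in the shape. Let $x'$ be $x$ or any raised solution. A policy of spectral radius at most 1 gives $x'\ge-O(t^N)$.

If $\lambda\le1$, then $\|x'^t\|_v=O(t^N)$. If $\lambda>1$, then $x'^t/\lambda^t$ converges on residue classes by Lemma 3, and we are done unless $x'^t=o(\lambda^t)$. In that case (1) gives $\nu x'^t\le O(t^N)$, so some coordinate is $O(t^N)$. The bound spreads along edges, because $P_a(j)x_j'^t\le x_i'^{t+1}+O(t^N)$ for $a\in\Delta_i$. We may therefore assume that every such $x'$ is $O(t^N)$.

*Step 5: a family of raised solutions.* Take $w$ and $q_a$ from Lemma 8. Put $e=x-w$ and $\tilde f_a=f_a-[f_a]$. Then

$$e_i^{t+1}=\max_{a\in\Delta_i}(P_ae^t-q_a(t)+\tilde f_a(t)),\qquad e^t\ge-O(\eta^t).$$

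At a marked state, $w_i(t+1)$ is the polynomial $q_a$ of the stop action, so $w_i$ is eventually nonnegative. Fix a new $T$ from which all the eventual statements so far hold, each $\tilde f_a$ has constant sign, and $|\tilde f_a|\le|f_a|$.

For $\kappa\ge1$, define $e(\kappa)$ by the same recursion after multiplying the positive parts of $e^T$ and of the $\tilde f_a$ by $\kappa$. Then $e(\kappa)$ is nondecreasing in $\kappa$. So is $e(\kappa)/\kappa$, since in its recursion the $q_a$ and the negative parts are divided by $\kappa$ and nothing else changes.

If $z_i^T=0$, then $i$ is marked and $x_i^T=0$, so $e_i^T\le0$. Hence there is $\kappa_0>1$ such that $x(\kappa)=w+e(\kappa)$ is a raised solution for all $\kappa\in[1,\kappa_0]$.

Suppose an action other than a stop action is optimal only finitely often for some $x(\kappa)$. Delete it and apply induction to $(x(\kappa),y)$. So we may assume that there is no such action.

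*Step 6: convergence.* Only finitely many orders are possible. Choose $\kappa<\kappa'$ for which the positive parts $e(\kappa)^+$ and $e(\kappa')^+$ have the same order in each coordinate. Passing to positive parts, and replacing $q_a$ by 0 for stop actions, changes the recursion by $O(\eta^t)$. Lemma 7 applies with $\alpha=\kappa'/\kappa$: its last hypothesis holds at the times when $a$ is optimal.

Thus, on each residue class modulo $D$, every coordinate of $x(\kappa)$ is a polynomial of degree at most $N$ plus $o(1)$. We are done unless $x(\kappa)\to0$.

In that case $[f_a]=0$ for all $a$, since actions other than stop actions are optimal infinitely often. So 1 is not a base of an input, and $\lambda_-=1$. The vector $\omega$ of Lemma 5(b) vanishes at marked states, so $y^T-x(\kappa)^T\ge c\,\omega$ for some $c>0$. By (4) this inequality persists. At a state with $\omega_i>0$, the constant $c\,\omega_i/2$ separates the gap. □

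**Theorem 11** *From a shape one can compute $d\ge1$ and a finite set $\mathcal S$ of scales with the following property. For every gap $(x,y)$ of a system of that shape and every $0\le r<d$, there is a vector $g$ of linear combinations of $\mathcal S$ such that $x^{dt+r}\le g(t)\le y^{dt+r}$ for all large $t$.*

**PROOF.** We first find $g$ along one progression, by induction on $n$. Proposition 10 separates the gap at a state $i$ by some $g_i$. Sample along the corresponding progression, remove $i$, and replace each input $f_a$ by $f_a+P_a(i)g_i$. By the two inequalities defining separation, the remaining coordinates form a gap of the smaller system. Induction bounds them along a subprogression.

Next, $x^t\le g\le y^t$ implies $x^{t+1}\le\Phi_t(g)\le y^{t+1}$. A maximum of exponential polynomials is eventually equal to one of them. So the bounds extend to all residues. Finally, let $d$ be a common multiple of the finitely many possible periods, and collect the possible scales. □

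### 3.4 Asymptotics and certificates

Now consider a system with rational rows and no inputs, with map $\Phi$. Call $x^0(p)$, $p\in[0,1]$, a *threshold family* if

$$x_i^0(p)=\max_{(m_1,m_2)\in W_i}(m_1-pm_2),$$

where each $W_i$ is a finite nonempty set of rational pairs with $0\le m_1\le m_2$. Each $x^t(p)=\Phi^t(x^0(p))$ is again a threshold family. In particular it is convex in $p$. Since $|m_1-pm_2|\le m_2$,

$$x^t(p')-x^t(p)\ge(p-p')\,|x^t(p)|\qquad(p'<p).\tag{5}$$

So $(x(p),x(p'))$ is a gap. Take $d$ and $\mathcal S$ from Theorem 11, fix $r$, and put $X^t(p)=x^{dt+r}(p)$.

**Theorem 12** *For all but finitely many $p\in(0,1)$, each $X_i^t(p)$ is either eventually zero or asymptotic to $c_i(p)\sigma_i(t)$, with $c_i(p)\ne0$ and $\sigma_i\in\mathcal S$. Outside this finite set, the alternative, the scale and the sign are locally constant in $p$.*

**PROOF.** Fix $i$. The *type* of a combination of $\mathcal S$ is zero, or its leading scale together with its sign. Let $K$ be the number of types. Call $p$ *regular* if, on a neighbourhood of $p$, the sequences $X_i$ eventually lie between two fixed functions of the same type.

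Suppose $p_1>\dots>p_K$ are not regular. They cut $(0,1)$ into $K+1$ intervals. Apply Theorem 11 to two parameters inside each interval. Two of the resulting functions have the same type. By monotonicity, any $p_j$ between their intervals is regular, a contradiction.

Near a regular point of nonzero type, $c_i(p)=\limsup_tX_i^t(p)/\sigma_i(t)$ is finite, nonzero and convex, hence continuous. For $p''>p$, Theorem 11 gives $c_i(p'')\le\liminf_tX_i^t(p)/\sigma_i(t)$. Let $p''\to p$. □

To make this effective we need finite witnesses. A *template* is a sequence with coordinates $u_i^t=(c_i+h_i/t)\sigma_i(t)$, where $\sigma_i\in\mathcal S$. Until the end of this section, actions are those of the sampled system, whose map is $\Phi^d$.

For $a\in\Delta_i$, the function $t(t+1)(u_i^{t+1}-P_au^t)$ is an exponential polynomial whose coefficients are linear in those of $u$. So, for fixed scales, being a subsolution or a supersolution is a computable Boolean combination of linear inequalities over the real algebraic numbers. If $u$ has algebraic coefficients, one can also compute a time from which the signs of all these functions, and of the $u_i$, are constant.

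**Lemma 13** *Every open interval $J\subseteq(0,1)$ contains $p_1<p_2$ for which there are templates $\underline u,\overline u$ with algebraic coefficients such that:*

- *$\underline u$ is a subsolution and $\overline u$ is a supersolution;*
- *$\underline u^t\le X^t(p_2)\le X^t(p_1)\le\overline u^t$ for all large $t$;*
- *$\underline u_i$ and $\overline u_i$ have the same eventual sign in $\{-,0,+\}$, for each $i$.*

**PROOF.** Shrink $J$ so that the data of Theorem 12 are constant on it. Call a state *null* if its coordinate is eventually zero. All our templates will vanish at null states.

By (5), each $c_i(p)$ is strictly decreasing. Hence so is, for each action $a$ with a non-null successor, the sum of $P_a(j)c_j(p)$ over the non-null successors $j$ of largest scale. Shrink $J$ so that none of these sums vanishes. Then each $P_aX^t(p)$ is eventually zero or has the leading term given by this sum.

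Call $a\in\Delta_i$ *tight* at $p$ if $P_aX^t(p)$ and $X_i^{t+1}(p)$ are both eventually zero or are asymptotically equivalent. If $a$ is not tight, the inequality $P_aX^t\le X_i^{t+1}$ is strict already for the leading terms. So $a$ is eventually not optimal. Moreover $P_au^t\le u_i^{t+1}$ holds eventually for every template with the same scales and nearby leading coefficients.

Choose $p_1<p_2$ in $J$ with the same tight actions. On non-null states put $c=c(p_1)$ and $z=c(p_1)-c(p_2)>0$. Let $I$ be the set of states with a given scale $t^k\rho^t$, and let $P_a^I$ be the restriction of $P_a$ to $I$. A tight action at $i\in I$ has no successor of larger scale, and

$$P_a^Ic=\rho c_i,\qquad P_a^Iz=\rho z_i.$$

Suppose $k\ge1$. Let $b_a$ be the sum of $P_a(j)c_j$ over the states $j$ of scale $t^{k-1}\rho^t$. Define on $\mathbb R^I$

$$R(h)_i=\max_{a\in\Delta_i\text{ tight}}(P_a^Ih+b_a)/\rho-kc_i.$$

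This map is nonexpansive for $\|\cdot\|_z$. The sequence $Y^t=X_I^t(p_1)/(t^{k-1}\rho^t)-tc_I$ is $o(t)$, and substitution in the recursion gives $Y^{t+1}=R(Y^t)+o(1)$. Hence the orbits of $R$ are $o(t)$. So $\chi=0$ in Theorem 2(b), and $R$ has a fixed point $h$. If $k=0$, put $h=-z$ on $I$.

Define

$$\overline u_i^t=(c_i+\varepsilon_kz_i+h_i/t)\,t^k\rho^t\qquad(i\in I).$$

For tight $a\in\Delta_i$ and $k\ge1$,

$$\frac{\overline u_i^{t+1}-P_a\overline u^t}{t^{k-1}\rho^t}=\big(\rho(h_i+kc_i)-P_a^Ih-b_a\big)+\rho k\varepsilon_kz_i+O(\varepsilon_{k-1})+o(1).$$

The first bracket is nonnegative, and it is zero for some tight action. For $k=0$, the difference $\overline u_i^{t+1}-P_a\overline u^t$ is $\rho^{t+1}z_i/(t(t+1))$ plus exponentially smaller terms. At null states it is 0 for tight actions.

So $\overline u$ is a supersolution if the $\varepsilon_k>0$ are small and each $\varepsilon_{k-1}$ is small relative to $\varepsilon_k$. It eventually dominates $X(p_1)$ and has the same signs.

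For $\underline u$, repeat the construction at $p_2$, with $-\varepsilon_k$ in place of $\varepsilon_k$ and with $h=z$ when $k=0$. When $k\ge1$, use an action for which the bracket is zero.

Algebraic points are dense in the sets of coefficients that give subsolutions and supersolutions. At non-null states, the other requirements follow from strict inequalities on leading coefficients. So the coefficients can be taken algebraic. □

## 4 Markov Decision Processes

In this section we prove the limit theorem and apply it to model checking.

### 4.1 Limits of optimal conditional probabilities

A valuation of finitely many variables is coded, as usual, by a word $\beta_0\cdots\beta_m0^\omega$ of bit vectors.

**Lemma 14** *From an MDP and WMLO formulae $\phi_1,\phi_2$ one can compute maps $\Phi_\beta$ of systems with rational rows and no inputs, a state $i_0$, and a threshold family $\bar x(p)$ such that, under the valuation $\beta_0\cdots\beta_m0^\omega$,*

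$$\max_A\big(\mu^A(\phi_1\wedge\phi_2)-p\,\mu^A(\phi_2)\big)=\big(\Phi_{\beta_0}\cdots\Phi_{\beta_m}(\bar x(p))\big)_{i_0}.$$

**PROOF.** Take the product of the MDP with deterministic Muller automata for $\phi_1$ and $\phi_2$. Let $i_0$ be its initial state, and $\Phi_\beta$ its one-step maximal expectation operator when the automata read $\beta$.

Once only the letter 0 remains, the product is a finite MDP. Almost surely the run settles in an end component, which determines the payoff $\mathbf1_{\phi_1\wedge\phi_2}-p\mathbf1_{\phi_2}$. An adversary can stay in any end component and visit all its states infinitely often, almost surely. Maximising the payoff thus amounts to choosing when to commit to an end component, and this problem has a memoryless optimal solution (cf. [21]).

The finitely many candidates do not depend on $p$, and their probabilities are computable rationals. They define $\bar x(p)$. Backward induction on the prefix gives the formula. □

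Let $\phi_1,\phi_2$ have only the first order variable $t$ free. Define

$$\mathrm{val}(t)=\sup\{\mu^A(\phi_1\wedge\phi_2)/\mu^A(\phi_2)\ :\ \mu^A(\phi_2)>0\},\qquad\sup\emptyset=0.$$

The valuation is $0^t10^\omega$. Apply Section 3.4 with $\Phi=\Phi_0$ and $x^0(p)=\Phi_1(\bar x(p))$. Then

$$\mathrm{val}(t)>p\iff x_{i_0}^t(p)>0.\tag{6}$$

So $\mathrm{val}(t)$ is the largest quotient among finitely many computable pairs, each realised by an adversary, or 0 if the condition is impossible.

**Theorem 15** *Given an MDP and WMLO formulae $\phi_1(t),\phi_2(t)$ with no other free variable, one can compute $d\ge1$ such that, for each $0\le r<d$:*

*(a) the limit $\ell_r=\lim_t\mathrm{val}(dt+r)$ exists;*

*(b) from a rational $\varepsilon>0$ one can compute $T$ with $|\mathrm{val}(dt+r)-\ell_r|\le\varepsilon$ for all $t\ge T$;*

*(c) it is decidable whether $\ell_r=1$ and whether $\ell_r=0$.*

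**PROOF.** *(a), (b).* Given a rational open interval $J$, enumerate rationals $p\in J$, pairs of algebraic templates $\underline u,\overline u$, and times $T$. Stop when the following checks succeed:

- $\underline u$ is a subsolution and $\overline u$ is a supersolution, with the same eventual signs;
- $T$ is beyond the computed time from which these inequalities and signs hold;
- $\underline u^T\le X^T(p)\le\overline u^T$.

The search ends, by Lemma 13. By monotonicity the last inequalities persist. So, by (6), the truth of $\mathrm{val}(dt+r)>p$ is constant for $t\ge T$.

Cut $(0,1)$ into intervals of length at most $\varepsilon/2$ and run the search in each. Beyond the largest time found, $\mathrm{val}(dt+r)$ stays in one interval of length at most $\varepsilon$.

*(c).* Let $\varsigma_j^t\in\{-,0,+\}$ be the sign of $X_j^t(p)$ for $p<1$ sufficiently close to 1. We have $X^t(1)\le0$, and $\varsigma_j^t=-$ exactly when $X_j^t(1)<0$. Hence, near $p=1$, an action has negative value if some successor has sign $-$. Otherwise it has positive value if some successor has sign $+$, and value zero if none has. So $\varsigma^t$ determines $\varsigma^{t+1}$, and the sequence $\varsigma$ is effectively ultimately periodic.

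We claim that $\ell_r<1$ if and only if some template $u$ is a supersolution and satisfies, for all large $t$,

$$u_{i_0}^t\le0,\qquad\mathrm{sign}(u_j^t)\ge\varsigma_j^t\quad\text{for all }j.$$

If $\ell_r<1$, take $\overline u$ from Lemma 13 with $J=(\ell_r,1)$.

Conversely, given $u$, fix a large $T$. Choose $\varepsilon>0$ with $\varepsilon u_j^T>X_j^T(1)$ whenever $\varsigma_j^T=-$. Then $X^T(p)\le\varepsilon u^T$ for some $p<1$. Since $\varepsilon u$ is a supersolution, $X_{i_0}^t(p)\le0$ for all $t\ge T$. So $\ell_r\le p$.

The set $\mathcal S$ is finite and computable. The criterion is therefore an existential statement of linear arithmetic over the real algebraic numbers, which is decidable.

The case of 0 is symmetric. Let $\varsigma^t$ be the signs for small $p>0$, where now $+$ takes priority over $-$. The same argument shows that $\ell_r>0$ if and only if some subsolution template has eventually $u_{i_0}^t>0$ and $\mathrm{sign}(u^t)\le\varsigma^t$. □

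**Corollary 16** *Under the same hypotheses, $\sup_t\mathrm{val}(t)$, $\limsup_t\mathrm{val}(t)$ and $\liminf_t\mathrm{val}(t)$ can be computed to any precision. For each of them, equality with 1 is decidable.*

**PROOF.** Use Theorem 15. For the supremum, note also that $\mathrm{val}(dt+r)=1$ exactly when $\varsigma_{i_0}^t=+$, for the signs near $p=1$. □

### 4.2 Model checking

**Definition 17** *A parametrized formula is* admissible *if each of its probabilistic operators is of one of two kinds:*

- qualitative: *its threshold is 0 or 1, with no further restriction;*
- quantitative: *its threshold is a parameter, its comparison is not $=$, and it has at most one free variable, which is first order.*

*Operators may be conditional and may be nested. We write $\phi_{\bar p}$ for the instance with rational parameter values $\bar p$ in $(0,1)$.*

**Theorem 18** *There is a procedure that, given an MDP $M$, a closed admissible formula $\phi$ and $\bar p$, correctly decides $M\models\phi_{\bar p}$ whenever it halts. For each $M$ and $\phi$:*

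*(a) it halts if no entry of $\bar p$ lies in a certain countable set, which is finite when no quantitative operator is nested in another;*

*(b) from a rational $\varepsilon>0$ one can compute a finite union $U$ of rational intervals, of total length less than $\varepsilon$, such that it halts if no entry of $\bar p$ lies in $U$.*

**PROOF.** We replace operators, innermost first, by WMLO formulae with the same free variables. The final closed WMLO formula can be checked on all runs of $M$.

The formula $\exists P_{<p}(\phi_1|\phi_2)$ is equivalent to $\exists P_{>1-p}(\neg\phi_1|\phi_2)$, and similarly for $\le$. The comparison $\ne$ is a disjunction, $=0$ means $\le0$, and $=1$ means $\ge1$. So we need only treat $>$ and $\ge$.

For $p\in\{0,1\}$, the vector $\bar x(p)$ of Lemma 14 is nonnegative or nonpositive. For such vectors, the signs of $x$ determine those of $\Phi_\beta(x)$. The valuations satisfying the operator therefore form a regular language, which is WMLO-definable. This is the qualitative result of [1].

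For a quantitative operator, $\exists P_{>p}$ holds at $t$ exactly when $\mathrm{val}(t)>p$. The operator $\exists P_{\ge p}$ holds exactly when $\mathrm{val}(t)\ge p$ or the qualitative formula $\exists P_{=0}(\phi_2|true)$ holds.

Use Theorem 15(b) with increasing precision, until $p$ is separated from the tail of $\mathrm{val}$ on every residue class. This halts unless $p$ is one of the $\ell_r$. The earlier values are computed exactly. The set of satisfying $t$ is then an explicit ultimately periodic set, hence WMLO-definable.

For (a), there are countably many pairs of WMLO formulae, and each excludes finitely many thresholds. Without nesting of quantitative operators, the pairs that occur do not depend on $\bar p$.

For (b), cover the thresholds excluded by the first quantitative operator with short open intervals. For $p$ outside them, Theorem 15(b) gives one time from which the comparison of $\mathrm{val}(t)$ with $p$ is $d$-periodic. So the replacement belongs, up to equivalence, to a computable finite list. Treat the next operator in the same way for every member of this list, and continue. If there are $m$ quantitative operators, spend total length less than $\varepsilon/m$ on each. □

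For Markov chains and unconditional operators, any number of first order variables may be free [1, Theorem 11]. With conditioning, one is the maximum. The grid argument below is of the kind used by Elgot and Rabin [22].

**Theorem 19** *Let $M$ be the Markov chain in which $B$ is decided by a fair coin at every positive step. From a Turing machine one can compute a closed formula $\phi$ with one parameter such that, for every rational $p\in(0,1)$, $M\models\phi_p$ if and only if the machine halts. The operators of $\phi$ are inequalities, are not nested, and have two free variables, both first order.*

**PROOF.** Let $t,t'\ge1$. Condition on $B$ holding at exactly one step of $[1,t']$. The conditional probability that this step lies in $[1,t]$ is $\min(t,t')/t'$. So the corresponding operator $\exists P_{\le p}$ defines $t\le pt'$, and hence the function $f(t)=\lceil t/p\rceil$.

The function $f$ is strictly increasing, and $f(t)-t$ is unbounded. Reachability under $f$ is definable with finite sets. Take an interval $I=[u,u']$ with $u'<f(u)$. The sets $I,f(I),\dots,f^m(I)$ have the same size, and each lies to the left of the next. Their union $X$ is definable from $u$, $u'$ and $f^m(u')$.

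The set $X$ is a grid. The vertical successor is $f$. The horizontal successor is the next element of $X$, except on the orbit of $u'$, which is the last column. Grids of all sizes arise. Let $\phi$ say that some such grid can be labelled, by finite sets, with a halting computation. □

## 5 Probabilistic Timed Automata

In this section we transfer the results to the Probabilistic Timed Automata of [1, Section 4], with rational probabilities. The variable $t$ counts transitions. Formulae may use the clock predicates $x_t\sim c$, $x_t\sim y_t+c$ and $x_t^+\sim c$ of [1], each of which refers to a single step. Comparisons between clocks at different steps are excluded, since they make model checking undecidable [1, Theorem 19]. As in [1], adversaries are not required to let time diverge.

We use the following facts from [1, Lemma 23, Theorems 24 and 29, and their proofs], which build on the region construction (see also [23]). For an automaton $\mathcal T$ and finitely many clock predicates, under the classical or the urgent semantics, one can compute a finite MDP $R$ and a translation $Trans$ of formulae such that:

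- step $t$ of $\mathcal T$ corresponds to step $2t$ of $R$;
- the pairs of probabilities that adversaries of $\mathcal T$ give to two formulae are exactly those that adversaries of $R$ give to their translations;
- for closed $\phi$, $\mathcal T\models\phi$ if and only if $R\models Trans(\phi)$.

The translation preserves comparisons, thresholds and nesting. Its only new free variables are variables $\bar t$ standing for $t+1$.

**Theorem 20** *Theorem 15, Corollary 16 and Theorem 18 hold for Probabilistic Timed Automata and formulae with single-step clock predicates, under both the classical and the urgent semantics.*

**PROOF.** Replace each atom $B(\bar t)$ by $\exists t'.(t'=t+1\wedge B(t'))$. The translation then preserves free variables, and hence admissibility. Moreover $\mathrm{val}_{\mathcal T}(t)=\mathrm{val}_R(2t)$. Apply Section 4 to $R$. □

## 6 An example

A replica is *correct*, *faulty* or permanently *down*, and it starts correct. A correct replica stays correct with probability $1/2$, becomes faulty with probability $1/4$, and goes down otherwise. For a faulty replica the adversary has two actions:

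- *wait*: the replica stays faulty or goes down, each with probability $1/2$;
- *repair*: it becomes correct with probability $1/4$ and stays faulty otherwise.

We ask for the best probability of being correct at step $t$, given that the replica is not down. The probability of this condition tends to zero under every adversary. The recursion starts from $(x_c,x_f)=(1-p,-p)$ and reads

$$x_c'=\tfrac12x_c+\tfrac14x_f,\qquad x_f'=\max\big(\tfrac12x_f,\ \tfrac14x_c+\tfrac34x_f\big).$$

As long as $x_c$ stays positive, the ratio $s=-x_f/x_c$ evolves by $s'=\min(2s,3s-1)/(2-s)$. The only fixed point in $(0,2)$ is $(\sqrt5-1)/2$, and it is repelling. It corresponds to $p=\ell=(3-\sqrt5)/2$.

For $p<\ell$ both coordinates become positive, repairing is eventually optimal, and $x_c^t$ has order $((5+\sqrt5)/8)^t$. For $p>\ell$ both become negative, waiting is eventually optimal, and $-x_c^t$ has order $t2^{-t}$. Hence $\mathrm{val}(t)\to\ell$. The limit is irrational, and the scale depends on the threshold.

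The finite exceptional set in Theorem 12 cannot be removed. Take a cycle of three states in which the chain advances with probability $3/4$ and otherwise stays. The probability of being at the initial state at step $t$ is $\frac13+\frac23(\sqrt7/4)^t\cos t\theta$, where $\cos2\theta=-13/14$. Since $\theta/\pi$ is irrational, the comparison with $1/3$ is not ultimately periodic.

## 7 Discussion

We have shown that the optimal conditional probability of one weak monadic property of a step, given another, has computable limits along residue classes. This holds in every finite MDP, and in Probabilistic Timed Automata with single-step clock predicates. It makes the conditional operator of [1] decidable at almost all thresholds, for inequalities with one free first order variable. By Theorem 19, the number of variables cannot be increased.

Admissible formulae include all the qualitative formulae of [1]. Theorem 18 is incomparable with the result of [2] quoted in [1, Theorem 11]. That result allows several free variables, but neither nondeterminism nor conditioning.

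Three matters are left open here. We do not decide formulae whose threshold equals one of the limits, a problem that is Positivity-hard already for Markov chains [4]. We give no complexity bound, since the modulus of convergence is found by a search for certificates. Finally, our proofs use the convexity of value iteration, so they do not cover games with two opposing adversaries.

## References

[1] R. Lanotte, D. Beauquier. A decidable probability logic for timed probabilistic systems. arXiv:cs/0411100, 2004.

[2] D. Beauquier, A. Rabinovich, A. Slissenko. A logic of probability with decidable model checking. *J. Logic Comput.* 16, 2006.

[3] R. van der Meyden, M. K. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003, 2015.

[4] S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell. Reachability problems for Markov chains. *Inform. Process. Lett.* 115, 2015.

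[5] J. N. Darroch, E. Seneta. On quasi-stationary distributions in absorbing discrete-time finite Markov chains. *J. Appl. Probab.* 2, 1965.

[6] E. A. van Doorn, P. K. Pollett. Quasi-stationary distributions for reducible absorbing Markov chains in discrete time. *Markov Process. Related Fields* 15, 2009.

[7] Y. Achdou, M. Laurière, P.-L. Lions. Optimal control of conditioned processes with feedback controls. arXiv:1912.08738, 2019.

[8] C. Baier, J. Klein, S. Klüppelholz, S. Märcker. Computing conditional probabilities in Markovian models efficiently. *TACAS*, 2014.

[9] M. Češka, S. Junges, L. van der Maas, F. Macák, T. Quatmann. Fast computation of conditional probabilities in MDPs and Markov chain families. arXiv:2605.11897, 2026.

[10] P. J. Schweitzer, A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* 2, 1977.

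[11] L. Doyen, T. Massart, M. Shirmohammadi. The complexity of synchronizing Markov decision processes. arXiv:1604.01942, 2016.

[12] K. Sladký. Bounds on discrete dynamic programming recursions I, II. *Kybernetika* 16, 1980, and 17, 1981.

[13] W. H. M. Zijm. *Nonnegative Matrices in Dynamic Programming.* Mathematisch Centrum, Amsterdam, 1983.

[14] I. Bondarenko. Dynamics of piecewise linear maps and sets of nonnegative matrices. *Linear Algebra Appl.* 431, 2009.

[15] M. W. Hirsch. Stability and convergence in strongly monotone dynamical systems. *J. Reine Angew. Math.* 383, 1988.

[16] M. Akian, S. Gaubert, B. Lemmens. Stability and convergence in discrete convex monotone dynamical systems. arXiv:1003.5346, 2010.

[17] W. Thomas. Automata on infinite objects. *Handbook of Theoretical Computer Science*, vol. B, 1990.

[18] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory*, Chapter 4. Cambridge University Press, 2012. The period bound is from B. Lemmens, M. Scheutzow, On the dynamics of sup-norm non-expansive maps, *Ergodic Theory Dynam. Systems* 25, 2005.

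[19] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.

[20] D. Blackwell. Discrete dynamic programming. *Ann. Math. Statist.* 33, 1962.

[21] C. Courcoubetis, M. Yannakakis. Markov decision processes and regular events. *IEEE Trans. Automat. Control* 43, 1998.

[22] C. C. Elgot, M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *J. Symbolic Logic* 31, 1966.

[23] M. Kwiatkowska, G. Norman, R. Segala, J. Sproston. Automatic verification of real-time systems with discrete probability distributions. *Theoret. Comput. Sci.* 282, 2002.
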